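# A Short Proof of Rate Concentration for Coded File Caching on Side Information Graphs with Independent Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded file caching serves $K$ caches by broadcasting XORs of whole files. Saberali, Lampe and Blake stated two concentration theorems for its delivery rate on side information graphs with independent edges and loops, one for online matching and one for greedy clique cover. Their argument invokes Wormald's theorem. We prove both results at once from a maximum principle and the Azuma–Hoeffding inequality, after correcting a misprinted sign in the clique cover equations. In this graph model, for every $K$, every caching probability $q\in(0,1)$ and every $\lambda>0$, each rate lies within $8\lambda K$ of its predicted value with probability at least $1-\lambda^{-1}e^{-K\lambda^3}$. The expected error is $O(\sqrt{K\log K})$, uniformly in $q$.

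**Index Terms.** Clique cover algorithm, coded file caching, concentration, differential equations method, maximum principle.

## I. Introduction

A server that knows the contents of its clients' caches can satisfy several requests with one broadcast. The coded caching schemes of Maddah-Ali and Niesen [1], [2] create such opportunities by cutting each file into many subfiles. Saberali, Lampe and Blake [3] studied how much of the gain survives when files are stored whole. This paper gives a short, self-contained proof of their two main theorems.

### A. Preliminaries

Call two caches adjacent if each stores the file that the other requests. One XOR serves any set of pairwise adjacent caches, so a clique cover of this side information graph gives a delivery scheme. Its rate is the number of cliques.

Two greedy covers are analyzed in [3], on a random graph with independent edges and loops. The first uses cliques of size at most two, and [3, Theorem 1] predicts its rate in closed form. The second allows all sizes, and [3, Theorem 2] predicts its rate through a system of $K$ differential equations. Both theorems assert an error of $O(\lambda K)$. Their failure probabilities are $O(\lambda^{-1}e^{-K\lambda^3})$ and $O(K\lambda^{-1}e^{-K\lambda^3})$, respectively.

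### B. Motivation and Related Works

The only earlier argument for these theorems that we know is the one in [3]. It computes the expected one-step changes and appeals to Wormald's theorem [4, Theorem 5.1]. Warnke [5] has since given a short proof of Wormald's theorem, which consists of a martingale estimate followed by Gronwall's inequality.

Even with this simplification, the route has two obstacles. First, for fixed $q$, the Lipschitz constant $L$ of the equations is at least of order $K$ (see Remark 2). Wormald's theorem needs a bounded $L$, and the error in [5, Theorem 2] grows exponentially with $L$. Second, the clique cover rate is a sum of $K$ variables, so an error of $O(\lambda K)$ in each variable does not give that error for the rate.

We keep the division into a martingale step and a deterministic step used in [5], which goes back to Kurtz [6]. We replace Gronwall's inequality by a sign argument of the kind used in Kamke's comparison principle for cooperative systems [7]. Benaïm and Hirsch [8] used cooperativity to study the long-run behavior of stochastic approximation. Exploiting the sign of the drift at a barrier is also the idea of the critical interval method for random greedy processes, for which see [9].

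### C. Contributions

The model, the algorithms and the one-step probabilities are those of [3]. Our contribution is a deterministic inequality, Proposition 2, which bounds the error in the number of cliques directly by the martingale fluctuations. It applies to both algorithms and involves no Lipschitz constant, exit time or Gronwall estimate.

Beyond basic real analysis, the two theorems then need only the Azuma–Hoeffding inequality and local existence and uniqueness for smooth differential equations. Both tools are already used inside the proof of Wormald's theorem. The resulting bounds are explicit and uniform in $q$, and the factor $K$ disappears from the second failure probability.

Section II describes the model and the algorithms. Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. Placement and Delivery Algorithms

### A. Placement and Graph Model

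Each of $K$ caches stores a random fraction $q\in(0,1)$ of a library and requests one file. Cache $n$ is represented by a vertex $v_n$. The vertex is looped if the cache stores its own request, in which case it needs no transmission.

**Definition 1.** The random graph $\mathcal G_a$ has vertices $v_1,\dots,v_K$. Each loop is present with probability $q$ and each edge with probability $q^2$, all independently.

Like Theorems 1 and 2 of [3], our results concern $\mathcal G_a$. The use of $\mathcal G_a$ as an approximation to the side information graph of a finite library is a separate question, which we do not address.

### B. Delivery

Both algorithms process $v_1,\dots,v_K$ in order, skip looped vertices, and maintain a family of disjoint cliques. They differ only in which of these cliques are *suitable* for an arriving vertex.

*a) Greedy clique cover:* A clique is suitable if all its members are adjacent to the vertex.

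*b) Online matching:* A clique is suitable if it has exactly one member and that member is adjacent to the vertex.

The vertex joins a largest suitable clique, with ties broken at random. If there is none, it forms a clique of size one. The final numbers of cliques are the delivery rates $R_{cc}$ and $R_m$, respectively. In particular, $R_m$ counts the matched pairs and the unmatched unlooped vertices.

**Definition 2.** The *rank* of an unlooped vertex is the size of its clique immediately after the vertex is placed. A looped vertex has rank $0$.

## III. Performance Analysis

### A. Overview of the Comparison Method

A clique of size $j$ contains one vertex of each rank $1,\dots,j$. The rate is therefore the number of vertices of rank $1$.

For each $i$, we accumulate over time the conditional probability that the next vertex has rank in $\{1,\dots,i\}$, and we subtract the corresponding deterministic quantity. We compare these differences with a barrier that is concave in $i$ and whose curvature absorbs the martingale fluctuations. At an index where the excess over the barrier is largest, the difference cannot increase. Hence the barrier is never crossed. Only the first $d$ ranks need this treatment, since fewer than $K/d$ cliques have size greater than $d$.

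### B. Statistical Properties of the Clique Sizes

**Notation 1.** Logarithms are natural. For clique cover, let $a_j=-\log(1-q^{2j})$ for $1\le j\le K$. For matching, let $a_1=-\log(1-q^2)$ and $a_2=\dots=a_K=0$. For $\mathbf y\in\mathbb R^K$, set $G_0(\mathbf y)=0$ and

$$
G_i(\mathbf y)=\exp\Big(-\sum_{j=i}^K a_jy_j\Big),\qquad
p_i(\mathbf y)=(1-q)\big[G_i(\mathbf y)-G_{i-1}(\mathbf y)\big],\qquad 1\le i\le K+1 .
$$

In particular, $G_{K+1}=1$.

**Notation 2.** For real $t\in[0,K]$, let $Y_j(t)$ be the number of cliques of size $j$ after $\lfloor t\rfloor$ vertices have been processed, and let $\mathbf Y=(Y_1,\dots,Y_K)$. Let $S_i(t)=\sum_{j\ge i}Y_j(t)$, which is the number of these vertices that have rank $i$. Then $0\le S_i\le K/i$, $S_{K+1}=0$, and the rate is $S_1(K)$. The history of the first $n$ steps is denoted by $\mathcal H_n$.

The deterministic counterparts of $Y_i$ and $S_i$ are defined by

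$$
y_i'=p_i(\mathbf y)-p_{i+1}(\mathbf y),\qquad y_i(0)=0,\qquad 1\le i\le K, \tag{1}
$$

and by $s_i(t)=\int_0^t p_i(\mathbf y(u))\,du$ for $1\le i\le K+1$. These definitions give

$$
y_i=s_i-s_{i+1},\qquad \sum_{i=1}^{K+1}s_i(t)=(1-q)t. \tag{2}
$$

**Proposition 1.** *For either algorithm on $\mathcal G_a$, the following hold.*

*(i) Given $\mathcal H_n$, the vertex $v_{n+1}$ has rank $i\ge1$ with probability $p_i(\mathbf Y(n))$.*

*(ii) System (1) has a unique solution on $[0,K]$. Each $s_i$ is nondecreasing in $t$, we have $s_1\ge\dots\ge s_{K+1}\ge0$, and $s_i\le K/i$.*

*Proof:* See Appendix A.

Define the fluctuations

$$
\xi_j(t)=S_j(t)-\int_0^t p_j(\mathbf Y(u))\,du,\qquad m_j=\sup_{0\le t\le K}|\xi_j(t)|.
$$

By Proposition 1(i), each $\xi_j$ is a martingale at integer times. The next inequality is the main step.

**Proposition 2.** *Let $d\in\{1,\dots,K\}$ and $\rho=\max\{S_{d+1}(K),s_{d+1}(K)\}$, so that $\rho\le K/(d+1)$. For every run of either algorithm and every $t\in[0,K]$,*

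$$
|S_1(t)-s_1(t)|\le\rho+2\sum_{j=1}^d m_j .
$$

*Proof:* See Appendix B.

### C. Analysis of the Delivery Rates

**Theorem 1.** *For online matching on $\mathcal G_a$, with $K\ge1$ and $0<q<1$, let*

$$
r_m=\frac12\left[K(1-q)-\frac{\log\big(2-(1-q^2)^{K(1-q)}\big)}{\log(1-q^2)}\right].
$$

*Then, for every $\lambda>0$,*

$$
\mathbb P\big(|R_m-r_m|>8\lambda K\big)\le\frac1\lambda e^{-K\lambda^3}.
$$

*Proof:* See Appendix C.

**Theorem 2.** *For greedy clique cover on $\mathcal G_a$, with $K\ge1$ and $0<q<1$, let $r_{cc}=K\sum_{i=1}^K z_i(1)$. Here $\mathbf z$ is the unique solution on $[0,1]$ of*

$$
\frac{dz_i}{dx}=(1-q)\big[2g_i(\mathbf z)-g_{i+1}(\mathbf z)-g_{i-1}(\mathbf z)\big],\qquad z_i(0)=0,\qquad 1\le i\le K, \tag{3}
$$

*where $g_i(\mathbf z)=\prod_{j=i}^K(1-q^{2j})^{Kz_j}$ for $1\le i\le K$, $g_0=0$ and $g_{K+1}=1$. Then, for every $\lambda>0$,*

$$
\mathbb P\big(|R_{cc}-r_{cc}|>8\lambda K\big)\le\frac1\lambda e^{-K\lambda^3}.
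$$

*Proof:* See Appendix C.

Proposition 2 also quantifies, in the model $\mathcal G_a$, the approximations to the expected rates in [3, Corollary 1]. This addition is not needed for the two theorems.

**Corollary 1.** *There is an absolute constant $C$ such that, on $\mathcal G_a$, for all $K\ge2$ and $0<q<1$,*

$$
\mathbb E|R_m-r_m|\le C\sqrt{K\log K},\qquad \mathbb E|R_{cc}-r_{cc}|\le C\sqrt{K\log K}.
$$

*Proof:* See Appendix D.

*Remark 1.* The statement of [3, Theorem 2] prints $+g_{i-1}$ where (3) has $-g_{i-1}$. This is a misprint: the drift derived in [3, Appendix E] is $(1-q)[-(g_{i+1}-g_i)+(g_i-g_{i-1})]$, which agrees with (3). The convention $g_0=0$, left implicit there, expresses that a vertex with no suitable clique starts a new one.

*Remark 2.* At $\mathbf z=0$, the derivative with respect to $z_1$ of the right-hand side of the first equation in (3) is $2K(1-q)\log(1-q^2)$. The same holds for the rescaled matching equation. This is the growth of the Lipschitz constant mentioned in Section I-B. The derivative is negative, and Proposition 2 uses sign information that Gronwall's inequality discards.

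## IV. Conclusion

On side information graphs with independent edges and loops, both concentration theorems of [3] follow from one pathwise inequality and one martingale tail bound. The pathwise inequality rests on the fact that the weights $a_j$ are nonincreasing and convex in the clique size. It does not depend on their magnitude, which is why the bounds are uniform in $q$.

## Appendix A: Proof of Proposition 1

(i) The loop at $v_{n+1}$ and its edges to earlier vertices are independent of $\mathcal H_n$. The existing cliques are disjoint, so they are suitable independently of each other and of the loop. A clique of size $j$ is unsuitable with probability $e^{-a_j}$. The rank of $v_{n+1}$ lies in $\{1,\dots,i\}$ exactly when the vertex is unlooped and no clique of size at least $i$ is suitable. This has probability $(1-q)G_i(\mathbf Y(n))$. Taking differences in $i$ proves (i).

(ii) The right-hand side of (1) is smooth, so there is a unique solution on a maximal interval $[0,T)$. For $1\le i\le K$,

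$$
p_{i+1}(\mathbf y)=(1-q)G_{i+1}(\mathbf y)\big(1-e^{-a_iy_i}\big)=\phi_i(\mathbf y)\,y_i
$$

with $\phi_i$ continuous and nonnegative. Suppose that $p_i\ge0$ along the solution, as is true for $i=1$. Then $y_i'+\phi_iy_i\ge0$. An integrating factor gives $y_i\ge0$, and hence $p_{i+1}\ge0$. By induction, all $p_i$ and $y_i$ are nonnegative along the solution.

Thus each $s_i$ is nondecreasing in $t$, and (2) gives $s_1\ge\dots\ge s_{K+1}\ge0$ and $is_i(t)\le t$. In particular, $0\le y_i(t)\le t$. The solution therefore cannot blow up in finite time, so it exists on $[0,K]$. ∎

## Appendix B: Proof of Proposition 2

Fix a run of the algorithm. Put $a_{K+1}=0$ and $w_j=a_{j-1}-a_j$ for $2\le j\le K+1$. Then

$$
w_2\ge w_3\ge\dots\ge w_K\ge0,\qquad w_{K+1}\ge0. \tag{4}
$$

For matching, this is immediate. For clique cover, it follows from the expansion $w_j=\sum_{k\ge1}q^{2k(j-1)}(1-q^{2k})/k$, valid for $j\le K$.

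Let $\delta_j=S_j-s_j$ and

$$
E_i(t)=(1-q)\int_0^t\big[G_i(\mathbf Y(u))-G_i(\mathbf y(u))\big]\,du .
$$

Then $E_0=0$ and $\delta_j=E_j-E_{j-1}+\xi_j$. For $j>d$, both $S_j$ and $s_j$ lie in $[0,\rho]$, so $|\delta_j|\le\rho$. For $1\le i\le K$,

$$
\log\frac{G_i(\mathbf y)}{G_i(\mathbf Y)}=\sum_{k=i}^Ka_k(\delta_k-\delta_{k+1})=\sum_{j=i+1}^{K+1}w_j(\delta_i-\delta_j). \tag{5}
$$

Hence, at noninteger times, the sign of $E_i'$ is opposite to that of the last sum.

For $0\le i\le d$, define

$$
\theta_i=\rho+2\sum_{j=i+1}^dm_j,\qquad D_i(t)=E_i(t)-\sum_{j=1}^i(\theta_j+m_j).
$$

The sum subtracted from $E_i$ is the barrier. Since $|\xi_j|\le m_j$ and $\theta_j+2m_j=\theta_{j-1}$,

$$
\theta_j\le\delta_j-(D_j-D_{j-1})\le\theta_{j-1},\qquad 1\le j\le d. \tag{6}
$$

We claim that $\Psi(t)=\max_{0\le i\le d}D_i(t)$ is nonincreasing. It is a maximum of finitely many Lipschitz functions, so it suffices to show that $\Psi'(t)\le0$ at each noninteger $t$ where the derivative exists. Let $i$ attain the maximum at such a $t$. Then $\Psi-D_i$ has a minimum at $t$, so $\Psi'(t)=E_i'(t)$. This is zero if $i=0$.

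If $i\ge1$, then $D_i\ge D_{i-1}$. Together with (6), this gives

$$
\delta_i\ge\theta_i,\qquad
\delta_j\le\theta_i+D_j-D_{j-1}\quad(i<j\le d),\qquad
\delta_j\le\rho\le\theta_i\quad(j>d).
$$

The last sum in (5) is therefore at least $\sum_{j=i+1}^dw_j(D_{j-1}-D_j)$. This is zero if $i=d$. If $i<d$, summation by parts turns it into

$$
w_d(D_i-D_d)+\sum_{j=i+1}^{d-1}(w_j-w_{j+1})(D_i-D_j),
$$

which is nonnegative by (4) and the choice of $i$. Thus $E_i'(t)\le0$, and the claim holds.

It follows that $D_1(t)\le\Psi(0)=0$ for all $t$. Since $D_0=0$, inequality (6) with $j=1$ gives $\delta_1\le\theta_0$. The relations used above, including the sign rule after (5), remain valid when $(\delta,E,\xi)$ is replaced by $(-\delta,-E,-\xi)$. Hence $-\delta_1\le\theta_0$ as well. ∎

## Appendix C: Proof of Theorems 1 and 2

*a) The predicted values:* For clique cover, the substitution $y_i(t)=Kz_i(t/K)$ turns (3) into (1). So (3) has a unique solution on $[0,1]$, and (2) gives $r_{cc}=s_1(K)-s_{K+1}(K)$.

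For matching, $G_i=1$ for $i\ge2$. Thus $s_i=0$ for $i\ge3$, and (2) gives $s_1(t)=\frac12[(1-q)t+y_1(t)]$. By (1), the function $h=e^{a_1y_1}$ satisfies $h'=(1-q)a_1(2-h)$ with $h(0)=1$. Therefore $h(t)=2-(1-q^2)^{(1-q)t}$, and $r_m=s_1(K)$.

Write $(R,r)$ for either $(R_m,r_m)$ or $(R_{cc},r_{cc})$. By Proposition 1(ii), both $R$ and $r$ lie in $[0,K]$, and $|r-s_1(K)|\le1$. Proposition 2 now gives

$$
|R-r|\le1+\rho+2\sum_{j=1}^dm_j,\qquad \rho\le\frac K{d+1}. \tag{7}
$$

*b) The fluctuations:* We use the Azuma–Hoeffding inequality [10], [11] in the following form. If $X_n\in[-1,1]$ is $\mathcal H_n$-measurable for $1\le n\le K$, then for $x>0$,

$$
\mathbb P\Big(\sum_{n=1}^K\big(X_n-\mathbb E[X_n\mid\mathcal H_{n-1}]\big)\ge x\Big)\le e^{-x^2/(2K)}.
$$

Fix signs $\epsilon_1,\dots,\epsilon_d\in\{-1,1\}$ and times $n_1,\dots,n_d\in\{1,\dots,K\}$. Let $X_n=\epsilon_j$ if $v_n$ has rank $j\in\{1,\dots,d\}$ and $n\le n_j$, and let $X_n=0$ otherwise. By Proposition 1(i), the centered sum above equals $\sum_{j=1}^d\epsilon_j\xi_j(n_j)$.

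Since $\xi_j(0)=0$ and $|\xi_j(t)-\xi_j(\lfloor t\rfloor)|\le1$, the largest of these $(2K)^d$ sums is at least $\sum_{j=1}^dm_j-d$. A union bound yields

$$
\mathbb P\Big(\sum_{j=1}^dm_j\ge d+x\Big)\le(2K)^de^{-x^2/(2K)}. \tag{8}
$$

*c) The parameters:* Both theorems are trivial unless $\lambda<1/8$ and $\lambda^{-1}e^{-K\lambda^3}<1$. Assume these inequalities. Then $K\lambda^3>\log(1/\lambda)>1$. As $\log(2u)\le u$ for $u>0$,

$$
\log(2K)=\log(2K\lambda^3)+3\log(1/\lambda)\le4K\lambda^3 .
$$

Take $d=\lfloor1/\lambda\rfloor$ and $x=\sqrt{10}\,\lambda K$. Then $1\le d<K\lambda^2<\lambda K/8$, and the right-hand side of (8) is at most

$$
e^{4K\lambda^2-5K\lambda^2}=e^{-K\lambda^2}\le\frac1\lambda e^{-K\lambda^3}.
$$

Outside the event in (8), inequality (7) gives

$$
|R-r|\le\frac K{d+1}+3d+2x\le\Big(1+\frac38+2\sqrt{10}\Big)\lambda K<8\lambda K .
$$

This proves both theorems. ∎

## Appendix D: Proof of Corollary 1

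Apply (7) with $d=\min\{\lceil\sqrt K\rceil,\lceil(\log K)/(1-q)\rceil\}$.

If $d=\lceil\sqrt K\rceil$, then $\rho\le\sqrt K$. Otherwise $q^{2d}\le K^{-2}$, so $a_d\le2K^{-2}$. The vectors $\mathbf Y$ and $\mathbf y$ are nonnegative with coordinate sum at most $K$. Along both of them, therefore,

$$
p_{d+1}\le1-G_d\le a_dK\le2/K .
$$

In this case $\mathbb E\rho\le\mathbb ES_{d+1}(K)+s_{d+1}(K)\le4$.

The increments of $\xi_j$ at integer times are centered indicators, so $\mathbb E\,\xi_j(K)^2\le\mathbb ES_j(K)$. Doob's inequality states that $\mathbb E\max_{n\le K}\xi_j(n)^2\le4\,\mathbb E\,\xi_j(K)^2$. Hence $\mathbb Em_j\le1+2\sqrt{\mathbb ES_j(K)}$. Since $\sum_j\mathbb ES_j(K)=(1-q)K$, the Cauchy–Schwarz inequality gives

$$
\sum_{j=1}^d\mathbb Em_j\le d+2\sqrt{d(1-q)K}\le\lceil\sqrt K\rceil+2\sqrt{K(1+\log K)} .
$$

Taking expectations in (7) completes the proof. ∎
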